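\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4}

\newcommand{\R}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\pq}{\mathfrak{q}}
\newcommand{\pl}{\mathfrak{l}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\inter}{\mathrm{int}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Number versus degree of polynomial inequalities]{Number versus degree of polynomial inequalities for convex bodies and polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that $N$ polynomial inequalities of degree at most $k$ approximate any convex body in $\R^n$, $n\geq2$, from outside with relative error $O(\Theta)$, where $\Theta=N^{-2/(n-1)}(1+k/n)^{-2}$, as soon as $\Theta$ is below an absolute constant. The implied constant is absolute. The bound is best possible up to an absolute factor if $N\leq 2^{2^n}$, and up to a factor $O(n^2)$ in general. In fixed dimension $n$ we also show that a polyhedron given by $m$ linear inequalities is represented exactly by $O(\lceil m/k\rceil)$ inequalities of degree at most $k$, and that the interior of a polytope with $m$ facets is represented by $n$ strict inequalities of degree $O(m)$. Both orders are optimal. With fewer than $n$ inequalities, the worst error for polytopes with at most $m$ facets is positive and decays exponentially in $k$.
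\end{abstract}

\maketitle

\section{Introduction}
The theorem of Br\"ocker and Scheiderer \cite{Bro,Sch} says that a finite system of polynomial inequalities in $n$ variables can be replaced by $n(n+1)/2$ inequalities if all of them are non-strict, and by $n$ inequalities if all of them are strict. For $n$-dimensional polytopes, Bosse, Gr\"otschel and Henk \cite{BGH} constructed $2n-1$ non-strict inequalities and conjectured that $n$ are enough. This was confirmed by Averkov and Henk \cite{AH} for simple polytopes, and by Averkov and Br\"ocker \cite{ABr} for all polyhedra. The degrees in these constructions depend on the shape of the polytope. For degree bounds in the general semi-algebraic setting see \cite{BM}.

The motivation of \cite{BGH} came from optimisation, where degrees matter, and that paper closes with two questions: how well can a polytope be approximated by a small number of simple polynomials, and how well can it be described or approximated by polynomials of degree $k$?

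For approximation, earlier work concerns the two extreme cases. With $N$ linear inequalities the optimal error in fixed dimension has order $N^{-2/(n-1)}$, by Dudley \cite{Dud} and by Bronshtein and Ivanov \cite{BI}. Nasz\'odi, Nazarov and Ryabogin \cite{NNR}, improving on Barvinok \cite{Bar14}, obtained this rate with an absolute constant for $N\geq C^n$. Approximation by a single inequality goes back to Hammer \cite{Ham}. Degree $k$ gives an error of order $(\log m)/k$ for a polytope with $m$ facets \cite[Lemma 2.6]{GH}, and Kro\'o \cite{Kro} obtained the order $1/k$ for every convex body, in both cases in fixed dimension and with a convex polynomial. For norms and homogeneous polynomials see \cite{Bar03,BV,Li}. For symmetric bodies, the Chebyshev polynomials used in \cite{Bar14} lead to error $\eps$ with degree $O(n\eps^{-1/2}\log(1/\eps))$.

For exact descriptions, Averkov and Bey \cite{ABe} proved that an $m$-gon needs $(1+o(1))m/k$ inequalities of degree at most $k$ if $k\leq m/\log_2m$. They asked what happens for larger $k$, and noted that no such result was available for $n\geq3$. Here we determine the optimal order for arbitrary $N$ and $k$, both for the approximation of convex bodies and, in fixed dimension, for the exact description of polyhedra.

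We need some notation. Throughout, $n\geq2$, $B^n$ is the Euclidean unit ball, and for $\pp_1,\dots,\pp_N\in\R[x]$ we write
\[
 \cP(\pp_1,\dots,\pp_N)=\{x\in\R^n:\pp_1(x)\geq0,\dots,\pp_N(x)\geq0\}.
\]
For a convex body $K\subset\R^n$ let $K_\eps=K+\eps(K-K)$. We denote by $\err_{N,k}(K)$ the infimum of all $\eps>0$ for which there are polynomials of degree at most $k$ with
\[
 K\subset\cP(\pp_1,\dots,\pp_N)\subset K_\eps .
\]
The second inclusion says that the maximum of any linear function over the relaxation exceeds its maximum over $K$ by at most $\eps$ times its range on $K$. This error is affinely invariant, and $K_\eps=(1+2\eps)K$ if $K=-K$.

\begin{theorem}\label{thm:bodies}
There are absolute constants $c,C>0$ with the following property. Let $n\geq2$, $N,k\geq1$ and $\Theta=N^{-2/(n-1)}(1+k/n)^{-2}$.
\begin{enumerate}
\item[{\rm i)}] If $\Theta\leq c$, then $\err_{N,k}(K)\leq C\,\Theta$ for every convex body $K\subset\R^n$.
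\item[{\rm ii)}] There is a convex body $K\subset\R^n$ with
\[
\err_{N,k}(K)\geq c\,\Theta\cdot\max\{(\log 2N)^{-2/(n-1)},\,n^{-2}\}.
\]
\end{enumerate}
\end{theorem}

The two bounds agree up to an absolute factor if $N\leq2^{2^n}$, and up to a factor $O(n^2)$ for all $N$. In particular, the degree needed to reach a small error $\eps$ with one inequality is of order $n/\sqrt\eps$ in the worst case. Up to absolute factors, $\Theta$ equals $\big(N\binom{n+k-1}{k}\big)^{-2/(n-1)}$. In this sense an inequality of degree $k$ is worth as many linear inequalities as a form of degree $k$ has coefficients. Our approximating sets need not be convex.

For exact descriptions an inequality of degree $k$ is worth much less.

\begin{theorem}\label{thm:exact}
For every $n$ there is a constant $C_n$ such that the following holds for every polyhedron $P\subset\R^n$ given by $m\geq1$ linear inequalities.
\begin{enumerate}
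\item[{\rm i)}] For every $k\geq1$ there are $N\leq C_n\lceil m/k\rceil$ polynomials of degree at most $k$ with $P=\cP(\pp_1,\dots,\pp_N)$.
\item[{\rm ii)}] If $P$ is an $n$-dimensional polytope, then there are $n$ polynomials of degree at most $C_nm$ with $\inter\,P=\{x:\pp_1(x)>0,\dots,\pp_n(x)>0\}$.
\end{enumerate}
\end{theorem}

In any representation of an $n$-dimensional polyhedron or of its interior, the linear polynomial of each facet divides one of the $\pp_i$ (cf.\ \cite[Proposition 2.1]{GH}). So in fixed dimension both bounds have the optimal order.

Finally we consider the approximation of polytopes. For $m\geq n+1$ let $E(m,N,k)$ be the supremum of $\err_{N,k}(P)$ over all $n$-dimensional polytopes with at most $m$ facets.

\begin{theorem}\label{thm:polytopes}
There are constants $c_n,C_n>0$ such that for $m\geq n+1$, $N\geq1$ and $k\geq2$ the following holds.
\begin{enumerate}
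\item[{\rm i)}] If $N\geq n$ and $Nk\geq C_nm$, then $E(m,N,k)=0$. If $Nk\leq m-2n$, then $E(m,N,k)\geq c_n(Nk)^{-2}$.
\item[{\rm ii)}] If $N<n$, then $e^{-C_nk}\leq E(m,N,k)\leq C_ne^{-c_nk/m}$.
\item[{\rm iii)}] If $2N+2\leq n$ and $k$ is sufficiently large in terms of $m$ and $n$, then $E(m,N,k)\geq e^{-C_nk/m}$.
\end{enumerate}
\end{theorem}

For $N=1$, exponential behaviour is familiar from the theory of threshold functions. The method of Beigel, Reingold and Spielman \cite{BRS}, based on Newman's rational approximation \cite{New}, gives the upper bound in ii) with $m\log m$ in place of $m$. Lower bounds for one polynomial and an orthant go back to Minsky and Papert \cite{MP}; see \cite[Section 4]{BJ} for a recent version.

Section 2 contains the proof of Theorem \ref{thm:bodies} and is independent of the rest. In Section 3 we construct a rational partition of unity of degree $O(m)$ on the complement of $m$ hyperplanes. It is used in Section 4 to prove Theorem \ref{thm:exact} and in Section 5 to prove Theorem \ref{thm:polytopes}. Section 6 lists what remains to be done.

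\section{Approximating convex bodies}
Let $h_K$ be the support function of $K$, let $D=K-K$, and let $D^\circ=\{u:h_D(u)\leq1\}$. Our polynomials are averages of a univariate polynomial evaluated at the slacks $h_K(u)-u\cdot x$. Averages of powers over the polar body are discussed in \cite[Section 2.4]{BV}, and Chebyshev polynomials are used in \cite{Bar14}. We avoid logarithmic losses by using that the slack is convex in $u$, together with a polynomial that decays inside $[0,1]$.

\begin{lemma}\label{lem:Q}
For $\delta\in(0,1]$ there is a polynomial $Q$ of degree at most $12n/\sqrt\delta$ which is non-negative on $[0,1]$ and satisfies
\[
 \int_UQ(s(u))\,du<0
\]
whenever $U\subset\R^n$ is compact and convex and $s:U\to\R$ is continuous and convex with $\min s\leq-\delta$. Here $du$ is Lebesgue measure on the affine hull of $U$.
\end{lemma}

\begin{proof}
Let $T_r$ be the Chebyshev polynomial of degree $r=\lceil5/\sqrt\delta\,\rceil$, and set
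\[
 J(s)=\frac{1-T_r(1-2s)}{2r^2s},\qquad Q(s)=s(1-s)J(s)^{2n}.
\]
Then $\deg Q\leq2nr\leq12n/\sqrt\delta$, and $Q$ is non-negative on $[0,1]$ and non-positive elsewhere. Since $J(\sin^2\theta)=\sin^2(r\theta)/(r\sin\theta)^2$, we have $0\leq J(s)\leq\min\{1,1/(r^2s)\}$ on $(0,1]$. All Taylor coefficients of $T_r$ at $1$ are non-negative, so $T_r(1+t)\geq1+r^2t+r^2(r^2-1)t^2/6$ for $t\geq0$. Hence $J(s)\geq5$ for $s\leq-\delta/2$.

Let $F(t)$ be the measure of $\{u\in U:s(u)\leq t\}$ and let $F_0=F(-\delta/2)$. For $t\geq0$, the homothety with ratio $\delta/(2t+2\delta)$ about a minimiser of $s$ maps $\{s\leq t\}$ into $\{s\leq-\delta/2\}$. Thus $F(t)\leq(2+2t/\delta)^nF_0$, and in particular $F_0>0$. Splitting the positive values of $s$ at the points $2^j\delta$, $j\geq0$, we see that they contribute at most
\[
 4^n\delta F_0+\sum_{j\geq0}2^{j+1}\delta\,(25\cdot2^j)^{-2n}\,2^{(j+3)n}F_0\leq(4^n+1)\delta F_0
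\]
to the integral. The negative values contribute at most $-25^n\delta F_0/2$.
\end{proof}

\begin{corollary}\label{cor:one}
If $k\geq12n$, then $\err_{1,k}(K)\leq(12n/k)^2$.
\end{corollary}

\begin{proof}
Take $\delta=(12n/k)^2$ and $\pp(x)=\int_{D^\circ}Q(h_K(u)-u\cdot x)\,du$. For $x\in K$ the argument of $Q$ lies in $[0,1]$. For $x\notin K_\delta$ it is less than $-\delta$ for some $u\in D^\circ$.
\end{proof}

With more polynomials we divide the normals into patches and rescale the slack on each patch by a quadratic polynomial. The patches come from a variant of the net of Dudley and Bronshtein--Ivanov, counted in the manner of \cite[Lemma 3]{NNR}. To obtain absolute constants we use Milman's theorem on $M$-ellipsoids (see \cite[Chapter 7]{Pis}): there is an absolute constant $\gamma$ such that every $0$-symmetric convex body in $\R^n$ has a linear image $D$ for which each of $D$ and $D^\circ$ can be covered by at most $\gamma^n$ translates of $B^n$.

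\begin{lemma}\label{lem:patches}
There is an absolute constant $C_0$ such that for $\rho,\delta\in(0,1]$ and $N\geq(C_0/\rho)^{n-1}$ we have
\[
 \err_{N,1}(K)\leq4\rho^2,\qquad\text{and}\qquad \err_{N,k}(K)\leq200\rho^2\delta\quad\text{if }k\geq24n/\sqrt\delta .
\]
\end{lemma}

\begin{proof}
We may assume that $0\in K$, so that $K\subset D$, and that $D$ is in the position just described. Then $D\subset\gamma^nB^n$, and so $h_D(u)=1$ implies $|u|\geq\gamma^{-n}$.

For $x\notin K$ let $t>0$ be minimal with $x\in K_t$. Write $x=z+t\bar w$ with $z\in K$ and $\bar w\in D$, and let $u$ be an outer normal of $K_t$ at $x$ with $h_D(u)=1$. Then $u\cdot z=h_K(u)$ and $u\cdot\bar w=1$. Put
\[
 w=\min\{1,t/(4\rho^2)\}\,\bar w\in D,\qquad\sigma(x)=\{z+\lambda u:1/2\leq\lambda\leq1\}.
\]
Partition $D$ into at most $\gamma^n$ sets of Euclidean diameter at most $2$. Partition $D^\circ$ into at most $9^n$ sets of diameter at most $1/2$ in the norm $h_D$. The parts containing $w$ and $u$ divide the points $x\notin K$ into at most $(9\gamma)^n$ classes.

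In each class choose a maximal set of points whose segments $\sigma(x)$ have mutual distances greater than $\rho$. Within a class, the cylinders of radius $\rho/2$ around these segments are disjoint, and each has volume at least $\frac12\gamma^{-n}(\rho/2)^{n-1}\vol(B^{n-1})$. They lie in $D+D^\circ+B^n$, whose volume is at most $(3\gamma^2)^n\vol(B^n)\leq2(3\gamma^2)^n\vol(B^{n-1})$. Hence, for a suitable $C_0$, at most $\frac12(C_0/\rho)^{n-1}$ points are chosen altogether.

Let $z_j,u_j,w_j$ be the data of the $j$-th chosen point, and define
\begin{align*}
 \pl_j(x)&=u_j\cdot(z_j-x),\qquad \pq_j(x)=\pl_j(x)+|z_j+4\rho^2w_j-x|^2+15\rho^2,\\
 U_j&=\{v:\ |v-u_j|\leq2\rho,\ h_D(v)\leq2,\ h_K(v)-v\cdot z_j\leq2\rho^2\},\\
 \pp_j(x)&=\int_{U_j}\pq_j(x)^{\deg Q}\,Q\Big(\frac{h_K(v)-v\cdot x}{\pq_j(x)}\Big)\,dv .
\end{align*}
The set $U_j$ is compact and convex, and $\pp_j$ is a polynomial of degree at most $24n/\sqrt\delta$. For $x\in K$ and $v\in U_j$ we have $\pl_j(x)\geq0$ and
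\begin{align*}
0\leq h_K(v)-v\cdot x&=(h_K(v)-v\cdot z_j)+\pl_j(x)\\
&\qquad+(v-u_j)\cdot(z_j+4\rho^2w_j-x)-4\rho^2(v-u_j)\cdot w_j\\
&\leq2\rho^2+\pl_j(x)+\big(\rho^2+|z_j+4\rho^2w_j-x|^2\big)+12\rho^2=\pq_j(x).
\end{align*}
So all $\pl_j$ and $\pp_j$ are non-negative on $K$.

Now let $x\notin K$ satisfy all inequalities $\pl_j\geq0$. By maximality there are a chosen point $j$ in the class of $x$ and $\lambda,\lambda'\in[1/2,1]$ with $|(z-z_j)+(\lambda u-\lambda'u_j)|\leq\rho$. Both $u\cdot(z-z_j)$ and $u_j\cdot(z_j-z)$ are non-negative, so the two summands have non-negative inner product. With $v=(\lambda/\lambda')u$ we get $|z-z_j|\leq\rho$ and $|v-u_j|\leq2\rho$. Therefore
\[
 (h_K(v)-v\cdot z_j)+\pl_j(z)=(v-u_j)\cdot(z-z_j)\leq2\rho^2 .
\]
It follows that $v\in U_j$ and $\pl_j(z)\leq2\rho^2$. Since $h_D(u-u_j)\leq1/2$, we have $u_j\cdot\bar w\geq1/2$, and so $0\leq\pl_j(x)\leq2\rho^2-t/2$. Thus $t\leq4\rho^2$, which is the first assertion.

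In particular $x=z+4\rho^2w$. Hence $|z_j+4\rho^2w_j-x|\leq\rho+8\rho^2\leq9\rho$ and $0<\pq_j(x)\leq100\rho^2$. On the other hand, $h_K(v)-v\cdot x\leq-t/2$. If $t\geq200\rho^2\delta$, Lemma \ref{lem:Q} gives $\pp_j(x)<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bodies}]
i) If $N\geq C_0^{n-1}$, apply Lemma \ref{lem:patches} with $\rho=C_0N^{-1/(n-1)}$. Use its first bound if $k<24n$, and its second bound with $\delta=(24n/k)^2$ otherwise. If $N<C_0^{n-1}$, then $(1+k/n)^{-2}\leq C_0^2\Theta$. So $\Theta\leq(13C_0)^{-2}$ forces $k\geq12n$, and Corollary \ref{cor:one} gives the bound.

ii) Let $M\geq2$ be an integer and $\rho=M^{-1/(n-1)}$. By comparing volumes, $B^{n-1}$ contains $M$ points with mutual distances at least $\rho$. Lifting them gives such a set $X$ on the upper half of the unit sphere $S^{n-1}$. We use two choices of $M$. Note that $K_\eps\subset K+2\eps B^n$ if $K\subset B^n$.

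For $A\subset X$ let $K^A=\conv(A\cup\frac12B^n)$. The points of $X\setminus A$ have distance at least $\rho^2/2$ from $K^A$. If $\err_{N,k}(K^A)<\rho^2/4$ for all $A$, then every subset of $X$ is of the form $X\cap\cP(\pp_1,\dots,\pp_N)$. The polynomials of degree at most $k$, as functions on $S^{n-1}$, form a space of dimension
\[
 \Delta\leq2\binom{n-1+k}{n-1}\leq\big(4e(1+k/n)\big)^{n-1}.
\]
By the Sauer--Shelah lemma (see \cite[Chapter 10]{Mat}) there are at most $(eM/\Delta)^\Delta$ sets $X\cap\cP(\pp)$ if $M\geq\Delta$. So we would have $2^M\leq(eM/\Delta)^{N\Delta}$. This is false for $M=\Delta\lceil CN\log2N\rceil$ with a large absolute constant $C$. Hence $\err_{N,k}(K^A)\geq\rho^2/4\geq c\,\Theta(\log2N)^{-2/(n-1)}$ for some $A$.

Next let $K=\{x\in B^n:a\cdot x\leq1-\rho^2/8\text{ for all }a\in X\}$. Then $S^{n-1}\setminus K$ consists of $M$ disjoint open caps centred at the points of $X$. If $\err_{N,k}(K)<\rho^2/16$, each cap contains a connected component of one of the sets $\{x\in S^{n-1}:\pp_i(x)<0\}$. Stereographic projection from the south pole turns $\pp_i$, up to a positive factor, into a polynomial of degree at most $2k$ in $n-1$ variables. By Warren \cite{War}, the complement of the zero set of such a polynomial has at most $6(4k)^{n-1}$ components. So $M=7N(4k)^{n-1}$ gives a contradiction, and $\err_{N,k}(K)\geq\rho^2/16\geq cN^{-2/(n-1)}k^{-2}\geq c\,\Theta/n^2$.
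\end{proof}

\section{Weighting monomials}
From now on, $c$ and $C$ denote positive constants that depend only on the dimension and may change from line to line. Let $l_1,\dots,l_m$ be non-zero linear forms spanning the dual of $\R^d$, and let $X$ be the set of points where none of them vanishes. A \emph{monomial of order at most $s$} is a function $F=c_F\prod_jl_j^{\alpha_j}$ with $c_F\neq0$, $\alpha\in\ZZ^m$ and $\sum_j|\alpha_j|\leq s$.

We want to imitate the maximum of many such monomials by a rational function. A sum of even powers does this only if the exponent has order $\log m$. To use bounded exponents, we select terms in such a way that only boundedly many are significant at each point. The selection is modelled on the cell decomposition of a tropical linear space \cite{Spe}, but no result from that theory is needed.

A set $I\subset[m]=\{1,\dots,m\}$ is called independent, or a basis, if the forms $l_i$, $i\in I$, have this property. For a basis $B$ write $l_j=\sum_{i\in B}\gamma_{ji}l_i$, and define on $X$
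\[
 w_B=\frac{\det(l_i:i\in B)}{\prod_{i\in B}l_i},\qquad\omega_B=\frac{w_B}{\max_{B'}|w_{B'}|},\qquad t_{ji}=\frac{\gamma_{ji}l_i}{l_j}.
\]
Let $\omega(x)=(\omega_B(x))_B$, measured in the maximum norm. We write $B-i+j$ for $(B\setminus\{i\})\cup\{j\}$, and put $\omega_{B-i+j}=0$ if this set is not a basis. Then
\begin{equation}\label{eq:tableau}
 \sum_{i\in B}t_{ji}=1,\qquad\frac{w_{B'}}{w_B}=\det(t_{ji})_{j\in B',\,i\in B},\qquad t_{ji}=\pm\frac{\omega_{B-i+j}}{\omega_B},
\end{equation}
where the last sign does not depend on the point.

\begin{lemma}\label{lem:partition}
There is a finite set $Y\subset X$ with the following data for each $y\in Y$: a map $\pi_y:[m]\to[m]$ taking $d$ values, and a polynomial $\varphi_y$ which is a positive multiple of a product of even powers of the $l_j$. All $\varphi_y$ have the same degree, which is at most $Cm$. For every $x\in X$ there is a $y\in Y$ such that, with $z_j=l_j(x)/l_j(y)$,
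\[
 \varphi_y(x)\geq c\sum_{y'\in Y}\varphi_{y'}(x)\qquad\text{and}\qquad\frac12\leq\frac{z_j}{z_{\pi_y(j)}}\leq2\quad\text{for all }j .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the choice of $Y$.} Let $\kappa>0$ be sufficiently small in terms of $d$. For each $y\in X$ fix a basis $B$ with $|\omega_B(y)|=1$. By \eqref{eq:tableau} we have $|t_{ji}(y)|\leq1$, and for each $j$ we can fix $\pi(j)=\pi_y(j)\in B$ with $t_{j\pi(j)}(y)\geq1/d$. Note that $\pi(i)=i$ for $i\in B$. For $p,i\in B$ let
\[
 \tau_{pi}=\max\{|t_{ji}(y)|:\pi(j)=p\},
\]
and let $j(p,i)$ be an index attaining this maximum. One of the disjoint intervals $(\kappa^{2r+1},2\kappa^{2r})$, $1\leq r\leq d^2+1$, contains none of the numbers $\tau_{pi}$. Fixing such an $r$ for each $y$ partitions $X$ into sets $X_r$. When dealing with $X_r$ we write $\rho=\kappa^{2r}$ and $\eta=\kappa\rho$. Thus
\begin{equation}\label{eq:gap}
 \tau_{pi}\leq\eta\quad\text{or}\quad\tau_{pi}\geq2\rho .
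\end{equation}
Let $Y_r\subset X_r$ be maximal subject to $\|\omega(y_1)-\omega(y_2)\|>\rho$ for distinct $y_1,y_2\in Y_r$. This set is finite because $\omega$ is bounded. Put $Y=\bigcup_rY_r$.

For $y\in Y_r$ form a list consisting of $B$, all bases $B-p+j(p,i)$, and all bases $B-i+j(p,i)$ with $\tau_{pi}\geq2\rho$. Fill it up with copies of $B$ to length $\sigma=2d^2+1$. Every $B'$ in the list satisfies $|\omega_{B'}(y)|\geq2\rho$. Let $g_y(x)\in(0,1]$ be the product of the numbers $|\omega_{B'}(x)|$ over the list.

\emph{Step 2: a counting estimate.} We claim that there is an integer $A$, depending only on $d$, such that
\begin{equation}\label{eq:count}
 \#\{y\in Y:g_y(x)\geq1/R\}\leq(2R)^A\qquad\text{for all }x\in X,\ R\geq1 .
\end{equation}
Let $y\in Y_r$ with $g_y(x)\geq1/R$. We shall construct a point $y'$ such that $\omega(y')$ is close to $\omega(y)$, while all $|l_j(y')|$ are comparable to $|l_j(x)|$.

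With $z_j=l_j(x)/l_j(y)$ we have $z_j=\sum_{i\in B}t_{ji}(y)z_i$ and $t_{ji}(x)=t_{ji}(y)z_i/z_j$. Each $B'$ in the list satisfies $|\omega_{B'}(x)|\geq1/R$. For $j=j(p,i)$, \eqref{eq:tableau} therefore gives $|t_{ji}(x)|\leq R|t_{jp}(x)|$, and also $|t_{jp}(x)|\leq R|t_{ji}(x)|$ if $\tau_{pi}\geq2\rho$. Consequently,
\begin{equation}\label{eq:z}
 \tau_{pi}|z_i|\leq R|z_p|,\qquad\text{and}\qquad|z_p|\leq dR|z_i|\quad\text{if }\tau_{pi}\geq2\rho .
\end{equation}
For arbitrary $j$ and $p=\pi(j)$, the bound $|t_{jp}(x)|\leq R$ and the first inequality in \eqref{eq:z} yield
\begin{equation}\label{eq:zj}
 |z_p|/(dR)\leq|z_j|\leq dR|z_p| .
\end{equation}

Let $G=dR/\eta$. Arrange the numbers $|z_i|$, $i\in B$, in increasing order. Keep the smallest one, and replace each quotient $q\geq1$ of consecutive numbers by $\max\{1,q/G\}$. This produces positive numbers $z'_i$ with $1\leq|z_i|/z'_i\leq G^d$, and $z_i'>z_p'$ implies $z'_i/z'_p\leq|z_i/z_p|/G$. We have
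\begin{equation}\label{eq:cell}
 \tau_{pi}\,|z'_i/z'_p-1|\leq\eta\qquad\text{for all }p,i\in B .
\end{equation}
Indeed, for $z'_i>z'_p$ this follows from the first part of \eqref{eq:z}. For $z'_i<z'_p$ we have $|z_p/z_i|>G\geq dR$, so $\tau_{pi}\leq\eta$ by the second part of \eqref{eq:z} and by \eqref{eq:gap}.

Define $y'$ by $l_i(y')=z'_i\,l_i(y)$ for $i\in B$. By \eqref{eq:cell}, for every $j$ and $p=\pi(j)$,
\[
 \frac{l_j(y')}{l_j(y)}=\sum_{i\in B}t_{ji}(y)z'_i=z'_p(1+\theta_j),\qquad|\theta_j|\leq d\eta .
\]
Hence $y'\in X$, and $t_{ji}(y')=t_{ji}(y)(z_i'/z_p')/(1+\theta_j)$ differs from $t_{ji}(y)$ by at most $4d\eta$. Moreover, $w_B(y')$ and $w_B(y)$ have the same sign. The determinant formula in \eqref{eq:tableau} now gives $\|\omega(y')-\omega(y)\|\leq C\eta\leq\rho/4$, by the choice of $\kappa$. With $H=2dRG^d$, \eqref{eq:zj} also gives
\[
 1/H\leq|l_j(y')/l_j(x)|\leq H\qquad\text{for all }j .
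\]

Consider the norm $\|v\|_x=\max_j|l_j(v)/l_j(x)|$ on $\R^d$. All points $y'$ have norm at most $H$. If $\|y_1'-y_2'\|_x\leq\eta/H$, then all ratios $l_j(y_1')/l_j(y_2')$ lie in $[1-\eta,1+\eta]$, and so $\|\omega(y_1')-\omega(y_2')\|\leq C\eta\leq\rho/4$. For $y_1,y_2\in Y_r$ this forces $y_1=y_2$. Comparing volumes, at most $(1+2H^2/\eta)^d$ points of $Y_r$ satisfy $g_y(x)\geq1/R$. This proves \eqref{eq:count}.

\emph{Step 3: the polynomials.} Put $\varphi_y=\big((l_1\cdots l_m)^\sigma\prod w_{B'}\big)^{2A}$, with the product taken over the list of $y$. Its degree is $2A\sigma(m-d)$. At each $x\in X$ the numbers $\varphi_y(x)$ are proportional to $g_y(x)^{2A}$, and a dyadic summation of \eqref{eq:count} gives $\sum_yg_y(x)^{2A}\leq C$.

If $x\in X_r$, there is a $y\in Y_r$ with $\|\omega(x)-\omega(y)\|\leq\rho$. Then $g_y(x)\geq\rho^\sigma\geq c$. For $p=\pi(j)$ we have $z_j/z_p=t_{jp}(y)/t_{jp}(x)$. This ratio lies in $[1/2,2]$ by \eqref{eq:tableau}, because $|\omega_B(y)|=1$, $|\omega_{B-p+j}(y)|\geq1/d$ and $\rho\leq1/(4d)$.
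\end{proof}

Let $\Phi=\sum_y\varphi_y$. In the next statement $c$ may also depend on $s$, which will always be bounded in terms of the dimension.

\begin{corollary}\label{cor:weights}
Let $\cF$ be a finite non-empty family of monomials of order at most $s$. There are non-negative linear combinations $\varphi_F$, $F\in\cF$, of the $\varphi_y$ such that the weights $\psi_F=\varphi_F/\Phi$ have sum $1$ and the following property. For all $x\in X$ and $F\in\cF$ there is an $F'\in\cF$ with
\[
 \psi_{F'}(x)\geq c\qquad\text{and}\qquad F'(x)/F(x)\geq c .
\]
In particular, $\langle\cF\rangle=\sum_F\psi_FF^2$ satisfies $c\max_FF^2\leq\langle\cF\rangle\leq\max_FF^2$ on $X$.
\end{corollary}

\begin{proof}
For $y\in Y$, group the monomials according to the sign of $F(y)$ and the sums of the exponents over the $d$ fibres of $\pi_y$. There are at most $2(2s+1)^d$ groups. Select in each group a monomial $F'$ with maximal $|F'(y)|$, and divide $\varphi_y$ equally among the selected monomials. Summing these shares over $y$ defines the $\varphi_F$. Given $x$ and $F$, take $y$ as in Lemma \ref{lem:partition}, and let $F'$ be selected in the group of $F$. Then $\psi_{F'}(x)\geq c$ and $F'(x)/F(x)\geq4^{-s}F'(y)/F(y)\geq4^{-s}$.
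\end{proof}

The functions $\psi_F$ and $\langle\cF\rangle$ are even. Each is a quotient of polynomials of degree at most $Cm$ whose denominator is positive on $X$.

\section{Representing polyhedra}
We keep the notation of Section 3. For a non-empty independent set $I$ let $\vol(I)$ be the $|I|$-dimensional volume of the parallelepiped spanned by the $l_i$, $i\in I$, and put
\[
 v_I=\frac{\vol(I)}{\prod_{i\in I}l_i},\qquad V_r=\max_{|I|=r}|v_I|,\qquad\beta_I=\frac{|v_I|}{V_{|I|}}\in(0,1].
\]
For a basis we have $\beta_B=|\omega_B|$. For each $r\in[d]$ we apply Corollary \ref{cor:weights} to the family $(v_I)_{|I|=r}$ and call the weights $\psi_I$. These $d$ families detect every violated inequality.

\begin{lemma}\label{lem:witness}
Let $x\in X$.
\begin{enumerate}
\item[{\rm i)}] Every basis $B$ has a chain $I_1\subset\dots\subset I_d=B$ with $|I_r|=r$ and $\beta_{I_r}(x)\geq c\,\beta_B(x)^d$ for all $r$.
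\item[{\rm ii)}] If $l_j(x)<0$ for some $j$, then there is an independent set $I$ with $\psi_I(x)\geq c$ and $v_I(x)\leq-cV_{|I|}(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The vectors $b_i=l_i/l_i(x)$, $i\in I$, span a parallelepiped of volume $|v_I(x)|$. Order $B$ greedily, always taking a vector $b_i$ at maximal distance from the span of the previous ones. Let $h_1\geq\dots\geq h_d$ be these distances and let $I_r$ be the initial segments, so that $|v_{I_r}(x)|=h_1\cdots h_r$. In the associated orthonormal basis, the $r$-th coordinate of each $b_i$, $i\in B$, has modulus at most $h_r$. For any $j$ we have $b_j=\sum_it_{ji}(x)b_i$ with $|t_{ji}(x)|\leq1/\beta_B(x)$. So the $r$-th coordinate of $b_j$ has modulus at most $dh_r/\beta_B(x)$. Estimating the $r\times r$ minors gives $V_r(x)\leq C\beta_B(x)^{-r}h_1\cdots h_r$.

ii) Start with a basis $B'$ with $\beta_{B'}(x)=1$. By \eqref{eq:tableau}, some basis $B=B'-p+j$ has $\beta_B(x)\geq1/d$. Take its chain from i), and let $I_r$ be the first member containing a form that is negative at $x$. Then $v_{I_r}(x)\leq-cV_r(x)$, and Corollary \ref{cor:weights} gives the assertion.
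\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact} i)]
Let $\Pi=l_1\cdots l_m$, and let $g$ be an integer greater than $1/(2c^2)$, with $c$ as in Lemma \ref{lem:witness} ii). For $r\in[d]$ consider the Hankel matrix
\[
 H_r=\Phi\,\Pi^{2g+2}\Big(\sum_{|I|=r}\psi_Iv_I^{a+b+1}\Big)_{0\leq a,b\leq g}
 =\Pi\sum_{|I|=r}\varphi_I\cdot(\Pi v_I)\cdot\big((\Pi^gv_I^a)(\Pi^gv_I^b)\big)_{a,b}.
\]
The second expression is a matrix of polynomials of degree at most $Cm$ in $l_1,\dots,l_m$, and we may regard these as independent variables. It is positive semidefinite whenever all variables are non-negative, and it vanishes whenever one of them vanishes.

If $x\in X$ and some $l_j(x)$ is negative, then some $H_r$ is not positive semidefinite at $x$. To see this, take $r=|I|$ from Lemma \ref{lem:witness} ii) and put $V=V_r(x)$. Evaluate the quadratic form at the coefficient vector of the polynomial $(1-t/V)^g$. Up to a positive factor the value is
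\[
 \sum_{|I|=r}\psi_I(x)\,v_I(x)\,(1-v_I(x)/V)^{2g}\leq V\Big(\frac1{2g}-c^2\Big)<0 .
\]

We now take care of points at which some of the forms vanish. Write $P=\{x:\lambda(x)\in\R^m_{\geq0}\}$ with an affine map $\lambda$. Its image lies in a linear space $\Lambda\subset\R^m$ of dimension at most $n+1$. Let $J$ be the support of a non-zero vector of $\Lambda$, and let $\Lambda_J$ be the space of vectors in $\Lambda$ with support contained in $J$. Apply the construction above to the coordinates $\lambda_j$, $j\in J$, as forms on $\Lambda_J$. This gives matrices $H_{J,r}$ of polynomials in these coordinates. For $1\leq r\leq d\leq n+1$ put
\[
 H^{d,r}=\sum_{J:\ \dim\Lambda_J=d}H_{J,r}.
\]
These matrices are positive semidefinite on $\R^m_{\geq0}$.

Let $\lambda\in\Lambda$ have a negative coordinate, let $J$ be its support, and let $d=\dim\Lambda_J$. No other set $J'$ in the sum is contained in $J$, since $J'\subset J$ would imply $\Lambda_{J'}=\Lambda_J$ and hence $J\subset J'$. Thus $H^{d,r}(\lambda)=H_{J,r}(\lambda)$, which is not positive semidefinite for some $r$. So the principal minors of the matrices $H^{d,r}(\lambda(x))$ represent $P$. For some integer $C_1$ depending only on $n$, these are at most $C_1$ polynomials of degree at most $C_1m$.

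If $k<C_1$, the given linear inequalities satisfy the claimed bound. Otherwise split them into groups of size at most $\lfloor k/C_1\rfloor$, using at most $2C_1\lceil m/k\rceil$ groups, and represent each group separately.
\end{proof}

For part ii) we start from the $d$ averages $\sum\psi_Iv_I$. One further inequality is needed to remove the points at which terms of both signs compete. The main work is to absorb this inequality into the others.

\begin{proof}[Proof of Theorem \ref{thm:exact} ii)]
We may assume that the inequalities are irredundant. Homogenise them to forms $l_1,\dots,l_m$ on $\R^d$, $d=n+1$, and let $\Gamma=\{l_1>0,\dots,l_m>0\}$. Since $P$ is bounded, $\inter\,P=\{x:(x,1)\in\Gamma\cup-\Gamma\}$. If $m=d$, the products $l_1l_r$, $2\leq r\leq d$, represent this set. So let $m>d$.

Call a rational function \emph{admissible} if it is a quotient of polynomials of degree at most $Cm$ whose denominator has no zero in $\Gamma$. This property is preserved, with a larger $C$, by a bounded number of additions, multiplications, and divisions by functions without zeros in $\Gamma$. The functions
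\[
 S_r=\sum_{|I|=r}\psi_Iv_I,\qquad r\in[d],
\]
are admissible, and $S_r(-x)=(-1)^rS_r(x)$. We have $|S_r|\leq V_r$ on $X$ and $S_r\geq cV_r$ on $\Gamma$. The set we have to remove is
\[
 Z=\{x\in X\setminus\Gamma:S_1(x)>0,\dots,S_d(x)>0\}.
\]
Let $x\in Z$. By Lemma \ref{lem:witness} ii) there is an $r$ for which the first of the following inequalities holds at $x$, and the second one then follows from $S_r(x)>0$:
\begin{equation}\label{eq:both}
 \sum_{|I|=r,\ v_I\leq-cV_r}\psi_I\geq c,\qquad\sum_{|I|=r,\ v_I\geq cV_r}\psi_I\geq c .
\end{equation}

\emph{Step 1: a function that is large on $Z$.} For an integer $g$, to be fixed at the end, let
\[
 R=\sum_{r=1}^d\frac{\sum_{|I|=|I'|=r}\psi_I\psi_{I'}(v_I-v_{I'})^{2g}}{\sum_{|I|=r}\psi_Iv_I^{2g}} .
\]
This function is even and non-negative on $X$. On $\Gamma$ we have $|v_I-v_{I'}|\leq\max\{v_I,v_{I'}\}$. At a point satisfying \eqref{eq:both}, for each $I$ with $|I|=r$ the sets $I'$ with $|v_I-v_{I'}|\geq(1+c)|v_I|$ have total weight at least $c$. Hence, with $c$ independent of $g$,
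\begin{equation}\label{eq:R}
 R\leq2d\ \text{ on }\Gamma,\qquad R\geq c(1+c)^{2g}\ \text{ on }Z .
\end{equation}

\emph{Step 2: cycles.} A \emph{cycle} is a list of at most $3d+1$ non-empty independent sets such that every index occurs in an even number of them, while some cardinality occurs an odd number of times. Let $\nu(x)\leq1$ be the maximum of $\prod\beta_I(x)$ over all cycles. Further, let
\[
 \mu(x)=\max\{\beta_B(x)\beta_{B-p+j}(x):\ B\text{ a basis},\ p\in B,\ \gamma_{jp}<0\}.
\]
Negative coefficients exist because the system is irredundant and $m>d$. The next argument shows in particular that cycles exist. We claim that, with $A=d^2+2$,
\begin{equation}\label{eq:munu}
 \nu\geq c\mu^A\ \text{ on }\Gamma,\qquad\max\{\mu,\nu\}\geq c\ \text{ on }Z .
\end{equation}
We add sets modulo $2$. Given a chain $I_1\subset\dots\subset I_d=B$, every subset of $B$ equals $\sum_{q\in T}I_q$ for a unique $T\subset[d]$.

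Let $x\in\Gamma$, and let $B,p,j$ attain $\mu(x)$. Then $t_{jp}(x)<0$, so by \eqref{eq:tableau} some $i\neq p$ has $t_{ji}(x)\geq|t_{jp}(x)|/d$. Thus $\beta_{B-i+j}(x)\geq\mu(x)/d$. Take the chain of $B$ from Lemma \ref{lem:witness} i) and write $\{p,i\}=\sum_{q\in T}I_q$. Since $T\neq\emptyset$, the sets $B-p+j$, $B-i+j$ and $I_q$, $q\in T$, form a cycle. This gives the first inequality.

Let $x\in Z$. Take a basis $B$ with $\beta_B(x)=1$, its chain from Lemma \ref{lem:witness} i), and indices $\pi(j)\in B$ with $t_{j\pi(j)}(x)\geq1/d$. If some $\gamma_{j\pi(j)}$ is negative, then $\mu(x)\geq1/d$. Otherwise $l_j(x)$ and $l_{\pi(j)}(x)$ have the same sign for all $j$. By \eqref{eq:both} there are $r$ and a set $I$ with $|I|=r$ and $\beta_I(x)\geq c$ such that $v_I(x)$ and $v_{I_r}(x)$ have opposite signs. Write
\[
 \sum_{j\in I}\{\pi(j)\}=\sum_{q\in T}I_q .
\]
The product of the $l_i(x)$ over this subset of $B$ has the sign of $v_I(x)$, and therefore $T\neq\{r\}$. Form the list consisting of $I$, the two bases $B$ and $B-\pi(j)+j$ for each $j\in I$, and the sets $I_q$, $q\in T$. Its sum is zero. The cardinalities occurring an odd number of times form the symmetric difference of $T$ and $\{r\}$, which is not empty. So the list is a cycle. All its members have $\beta\geq c$, which proves \eqref{eq:munu}.

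\emph{Step 3: even functions of the right size.} The type of a cycle is $a=(a_1,\dots,a_d)$, where $a_r$ counts its members of cardinality $r$. There are at most $C$ types. Write $V^a=\prod_rV_r^{a_r}$ and $S^a=\prod_rS_r^{a_r}$. The product of the $v_I$ over a cycle is the square of a monomial of bounded order. Thus Corollary \ref{cor:weights} provides, for each type $a$, an even admissible function $M_a$ with $0<M_a\leq\nu V^a$ on $X$. At each point of $X$ we also have $M_a\geq c\nu V^a$ for some $a$.

Up to constant factors, the following functions agree on $X$ with even admissible functions: $V_r^2$ and $\mu^2V_d^4$, by Corollary \ref{cor:weights}, and $\nu^2$, which is comparable to $\sum_aM_a^2/V^{2a}$. Hence there is an even admissible function $L$ comparable to $1+\mu^{2A}/\nu^2$ on $X$. By \eqref{eq:munu} we have $L\leq C$ on $\Gamma$ and $L\geq c/\nu^2$ on $Z$. Consequently $LM_a\leq CS^a$ on $\Gamma$ for all $a$, while at each point of $Z$ we have $LM_a\geq cV^a\geq cS^a$ for some $a$.

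Put $Q_a=\theta RLM_a$. In view of \eqref{eq:R}, we can choose first $\theta>0$ and then $g$, both depending only on $d$, such that
\begin{equation}\label{eq:penalty}
 \sum_aQ_a/S^a<1\ \text{ on }\Gamma,\qquad\max_aQ_a/S^a>1\ \text{ on }Z .
\end{equation}

\emph{Step 4: the $n$ inequalities.} Let $r(a)$ be the largest $r$ for which $a_r$ is odd. The number $\sum_rra_r$ is even for every cycle. So $r(a)\geq2$, and $S^a$ is an even function. For $2\leq r\leq d$ define
\[
 f_r=S_1^r\,S_r\Big(1-\sum_{a:\ r(a)=r}Q_a/S^a\Big).
\]
These $n$ functions are admissible, even, and positive on $\Gamma$.

Conversely, let $x\in X$ be such that no $S_r(x)$ vanishes and all $f_r(x)$ are positive. After replacing $x$ by $-x$ if necessary, we have $S_1(x)>0$. Suppose that $S_1(x),\dots,S_{r-1}(x)$ are positive. For $r(a)=r$, the number $S^a(x)$ then has the sign of $S_r(x)$. As $Q_a\geq0$, a negative $S_r(x)$ would give $f_r(x)<0$. So $S_r(x)>0$, and $Q_a(x)<S^a(x)$ whenever $r(a)=r$. By induction this holds for all $r$. Now \eqref{eq:penalty} shows that $x\notin Z$, and therefore $x\in\Gamma$.

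Let $\pp_{r-1}(x)$ be the product of the numerator and the denominator of $f_r$, evaluated at $(x,1)$. The open set $\{\pp_1>0,\dots,\pp_n>0\}$ contains $\inter\,P$ and agrees with it outside a proper algebraic subset of $\R^n$. It is thus contained in $P$, and so it equals $\inter\,P$.
\end{proof}

\section{Approximating polytopes}
The lower bounds for $N<n$ rest on the fact that $N$ monomials cannot single out one orthant among more than $2^N$. This is the fan argument of real algebra (cf.\ \cite{Bro}), and the next lemma is a quantitative form of it. We write $\|\pp\|$ for the largest modulus of a coefficient of $\pp$.

\begin{lemma}\label{lem:corner}
Let $N<r\leq n$ and $L\geq C$. Let $\pp_1,\dots,\pp_N$ be non-zero polynomials of degree at most $k$. Suppose that a point $\xi$ with $e^{-2L}\leq|\xi_t|\leq e^{-L}$ for all $t\in[n]$ lies in $\cP(\pp_1,\dots,\pp_N)$ if and only if $\xi_1,\dots,\xi_r>0$. Then $k\geq cL$, and for some $i$,
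\[
 |\pp_i(\xi)|\leq(k+1)^ne^{-cL^2}\|\pp_i\|\qquad\text{whenever }\max_t|\xi_t|\leq e^{-2L}.
\]
\end{lemma}

\begin{proof}
Fix $b=b(n)$ with $\sum_{\alpha\in\ZZ^n\setminus\{0\}}e^{-b|\alpha|_1}<1$. Place in $[-2L,-L]^n$ a grid of $q^n$ cubes of side $2b$, with $q\geq L/(4b)$. After a generic translation, each $\pp_i=\sum c_\alpha\xi^\alpha$ has at each grid point $s$ a unique \emph{dominant} exponent, which maximises $|c_\alpha|e^{\alpha\cdot s}$. Let $\sigma$ be the largest total degree of all these exponents. It suffices to show that $\sigma\geq cL$. Indeed, $\sigma\leq k$, and at a grid point where $\sigma$ is attained all terms of the polynomial in question have modulus at most $e^{-\sigma L}\|\pp_i\|$.

Along a grid line in direction $t$, the $t$-th entry of the dominant exponent increases strictly whenever that exponent changes. So at most $Nn\sigma(q+1)^{n-1}$ edges of the grid carry a change for some $\pp_i$. If $\sigma<cL$ with $c$ small, there is a cube on whose vertices each $\pp_i$ has a constant dominant exponent $\alpha$. Let $s$ be its centre. For $\alpha'\neq\alpha$, comparison at a suitable vertex gives
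\[
 |c_{\alpha'}|e^{\alpha'\cdot s}\leq e^{-b|\alpha'-\alpha|_1}|c_\alpha|e^{\alpha\cdot s}.
\]
Hence $\pp_i$ has the sign of $c_\alpha\xi^\alpha$ at all $2^n$ points $\xi=(\pm e^{s_1},\dots,\pm e^{s_n})$. The point with positive coordinates shows that $c_\alpha>0$. So the sign vectors of those points that satisfy all inequalities form a subgroup of $\{\pm1\}^n$ of index at most $2^N$. By assumption the index is $2^r$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:polytopes}]
i) Let $C_2$ be the constant of Theorem \ref{thm:exact}, and let $N\geq n$ and $Nk\geq C_2(C_2+1)m$. If $k<C_2m$, then $N\geq C_2\lceil m/k\rceil$, and Theorem \ref{thm:exact} i) applies. If $k\geq C_2m$, assume that $0\in\inter\,P$ and apply Theorem \ref{thm:exact} ii) to $(1+\eps)P\subset P_\eps$. The polynomials obtained are positive on $P$. Subtracting from each its minimum over $P$ shows that $\err_{n,k}(P)\leq\eps$ for every $\eps>0$.

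If $Nk\leq m-2n$, let $P$ be the product of $[-1,1]^{n-2}$ and a regular $M$-gon of circumradius $1$, where $M=Nk+2$. In the plane of the polygon, the circle of radius $(1+\cos(\pi/M))/2$ has $M$ disjoint arcs outside $P$, each reaching distance $c/M^2$ from $P$. On the circle each set $\{\pp_i<0\}$ has at most $k$ components, and each component lies in one arc. So one of the arcs is contained in $\cP(\pp_1,\dots,\pp_N)$.

ii) For the lower bound let $P$ be the simplex $\{\xi\geq0:\sum\xi_t\leq1\}$. If $L\geq C$ and $\err_{N,k}(P)<e^{-2L}$, then Lemma \ref{lem:corner} applies with $r=n$, after replacing any zero polynomial by $1$. Thus $L\leq Ck$.

For the upper bound we may assume by John's theorem that $B^n\subset P\subset nB^n$. Write the facet inequalities as $l_j(x)=1-a_j\cdot x\geq0$, so that $l_j\leq n+1$ on $P$. Let $0<\eps\leq1$, let $\kappa\geq1$ be a large constant, and let $\theta$ run through the numbers $\eps(1+1/\kappa)^i\leq\kappa(n+2)+1$, $i\geq0$. Let $\cF$ consist of the functions
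\[
 \theta/(l_j+\theta)\qquad\text{and}\qquad(l_j+\eps)/(n+2).
\]
After homogenisation these are monomials of order $2$ in the forms corresponding to $1$ and to the $l_j+\theta$, all of which are positive on $P$. We have $|F|\leq1$ on $P$ for all $F\in\cF$. At a point of $X$ outside $(1+\eps)P$ some $l_j$ is less than $-\eps$, and so $|F|\geq\kappa$ for some $F$.

The constant in Corollary \ref{cor:weights} does not depend on $\kappa$. We can therefore fix $\kappa$ such that $\langle\cF\rangle\geq4$ at all these points, while $\langle\cF\rangle\leq1$ on $P$. There are at most $Cm(1+\log(1/\eps))$ forms. Clearing the denominator of $2-\langle\cF\rangle$ gives a polynomial $\pp$ of degree at most $Cm(1+\log(1/\eps))$. It is positive on $P$ and, by continuity, non-positive everywhere outside $(1+\eps)P$. So $\pp-\min_P\pp$ approximates $P$ with error $\eps$. This proves the bound for $k\geq Cm$. For $2\leq k<Cm$ use the ball $nB^n$.

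iii) By ii) we may assume that $m\geq8n$. Let $r=N+1$ and $M=\lfloor(m-2n)/r\rfloor\geq m/n$. Let $G$ be a regular $M$-gon of inradius $1$ centred at the origin, and let $P=G^r\times[-1,1]^{n-2r}$. This polytope has at most $m$ facets. Put $L=C_3k/m$ with a large constant $C_3$. Suppose that, for arbitrarily large $k$, there are polynomials $\pp_1,\dots,\pp_N$ of degree at most $k$ approximating $P$ with error $e^{-3L}$. We may assume that $\|\pp_i\|=1$, and we put $\pp=\pp_1\cdots\pp_N$. Below, the symbols $O$ and $o$ refer to $k\to\infty$ with $P$ fixed.

Use polar coordinates $(\varrho_t,\theta_t)$ in the $t$-th copy of $\R^2$. Let $\Omega$ be the set of points for which all $\varrho_t$ lie in a fixed compact subinterval of $(1,1/\cos(\pi/M))$ of positive length, and the last $n-2r$ coordinates lie in $[-\frac12,\frac12]$. Fix all coordinates of such a point except the angles. The circle of radius $\varrho_t$ contains $M$ equally spaced points, one in the relative interior of each edge of $G$. Their products give $M^r$ points $z$. Each lies on $r$ mutually orthogonal facets of $P$, at a distance from the other facets that is bounded below in terms of $P$.

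For large $k$, Lemma \ref{lem:corner} applies in Cartesian coordinates centred at $z$ and adapted to these $r$ facets. This change of coordinates increases $\|\pp_i\|$ by a factor of at most $e^{O(k)}$. Hence
\begin{equation}\label{eq:small}
 |\pp|\leq\exp(-cL^2+O(k))\qquad\text{within distance }e^{-2L}\text{ of each }z .
\end{equation}

As a function of $\theta_t$, the product $e^{\sqrt{-1}Nk\theta_t}\pp$ is a polynomial of degree at most $2Nk$ in $e^{\sqrt{-1}\theta_t}$. Replace each of the $M$ angles by a cluster of $q=\lceil(2Nk+1)/M\rceil$ angles with spacing $e^{-2L}/(2nq)$. Then \eqref{eq:small} holds at all nodes of the product grid. Nodes from different clusters have distance bounded below. So each univariate Lagrange polynomial is bounded on the unit circle by $\exp(2Lq+o(k^2))$. Interpolating in all $r$ angles gives
\[
 \sup_\Omega|\pp|\leq\exp\big(-cL^2+4rNkL/M+o(k^2)\big)\leq\exp\big(-\tfrac c2L^2+o(k^2)\big),
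\]
provided that $C_3$ is large enough in terms of $n$. On the other hand, $\|\pp\|\geq e^{-O(k)}$ by Gelfond's inequality for products. Since $\Omega$ contains a fixed cube, this implies $\sup_\Omega|\pp|\geq e^{-O(k)}$. For large $k$ we have a contradiction.
\end{proof}

\section{Outlook}
For the approach to optimisation proposed in \cite{BGH}, Theorem \ref{thm:bodies} has two sides. A single inequality of degree $O(n/\sqrt\eps)$ gives a relaxation with error $\eps$ for every polytope, however many facets it has. In general, however, this polynomial has exponentially many coefficients, and the counting argument in Section 2 shows that this cannot be avoided for all convex bodies. It would be useful to know for which combinatorial polytopes the integral in Corollary \ref{cor:one} can be evaluated efficiently, and whether the same rate can be reached by sets that are convex.

The constants in Theorems \ref{thm:exact} and \ref{thm:polytopes} grow quickly with $n$, and we have not tried to control them. Our linear degree bound is proved for $n$ strict inequalities and for $C_n$ non-strict ones; we have not proved it for $n$ non-strict inequalities. Finally, for $n/2-1<N<n$, Theorem \ref{thm:polytopes} does not determine how the exponential rate depends on $m$.

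\end{document}
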